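# Detecting Guaranteed Outliers Under Interval Uncertainty Is NP-Hard: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A common rule declares a value to be an outlier when it is more than $k_0$ standard deviations $\sigma$ away from the mean $E$ of a reference sample. If the sample values are only known to lie in intervals, then certifying an outlier requires the maximum of $E+k_0\cdot\sigma$ and the minimum of $E-k_0\cdot\sigma$. Kreinovich, Longpré, Patangay, Ferson, and Ginzburg proved, by a reduction with exact real data, that computing these extrema is NP-hard for every fixed $k_0>1$.

We give a simpler proof of this theorem, in which both directions of the reduction are read off from one polynomial identity. The identity also shows that, for every fixed real $k_0>1$, the problem stays NP-hard for rational data and a requested number of binary digits. When $k_0^2$ is rational, it gives a reduction with no square roots and no rounding.

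## 1 Introduction

**The outlier test.** Let $x_1,\ldots,x_n$ be values of a quantity observed under normal conditions. Their mean, second moment, variance, and standard deviation are

$$E\stackrel{\text{def}}{=}\frac1n\sum_{i=1}^n x_i,\qquad M\stackrel{\text{def}}{=}\frac1n\sum_{i=1}^n x_i^2,\qquad V\stackrel{\text{def}}{=}M-E^2,\qquad \sigma\stackrel{\text{def}}{=}\sqrt V.$$

Fix a number $k_0$, such as 2, 3, or 6. A new value is called an *outlier* if it does not lie between

$$L\stackrel{\text{def}}{=}E-k_0\cdot\sigma\qquad\text{and}\qquad U\stackrel{\text{def}}{=}E+k_0\cdot\sigma.$$

**The test for interval data.** Suppose that we only know an interval $\mathbf x_i=[\underline x_i,\overline x_i]$ containing each $x_i$. Every point of the box $\mathbf x_1\times\ldots\times\mathbf x_n$ then has its own interval $[L,U]$. A value is

- a *possible outlier* if at least one of these intervals misses it;
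- a *guaranteed outlier* if all of them miss it.

The union of these intervals is $[\underline L,\overline U]$, where $\underline L$ is the minimum of $L$ on the box and $\overline U$ is the maximum of $U$. These two numbers therefore determine the guaranteed outliers.

**What was known before.** Ferson et al. [2] proved that maximizing $V$ on a box is NP-hard. Kreinovich, Longpré, Patangay, Ferson, and Ginzburg [4] showed that possible outliers can be detected in quadratic time, whereas computing $\overline U$ and $\underline L$ is NP-hard for every $k_0>1$. This hardness theorem [4, Theorems 3.1 and 3.2] is our subject. Efficient algorithms for special classes of intervals appear in [1, 4], and Lo [5] proved NP-hardness for the related ratio $\sigma/E$. The book [7] surveys the area.

The proof in [4] is the simplest earlier one that we know. It encodes the partition problem by symmetric intervals together with copies of a fixed point. It then bounds $\sigma+E/k_0$ by applying the Cauchy–Schwarz inequality to two plane vectors. Most of the work concerns the case of equality: one deduces that the sample is a vertex of the box, then that the two vectors are parallel, and then solves for the mean. The fixed point and the threshold are given by radicals, and their rounding is not discussed.

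**What is new.** In place of estimating $U$, we expand the product $(K-U)\cdot(K-L)$ for the constant $K=1+k_0^2$. This product is a polynomial in the data. On a suitable box it is the sum of two non-negative terms, and they vanish together exactly at the solutions of the partition problem. The vector inequality and the analysis of its equality case are no longer needed.

The box in our main proof is, up to scale, the one from [4]. Encoding a subset-sum condition by two such non-negative terms is a classical device; see [2] and Murty and Kabadi [6]. Our contribution is the identity that puts the outlier test directly into this form, together with its consequences for rational data. The only outside result that we use is the NP-completeness of the following problem, due to Karp [3].

> *Partition.* Given positive integers $s_1,\ldots,s_m$ in binary, decide whether there are signs $\eta_i\in\{-1,1\}$ with $\sum_{i=1}^m\eta_i\cdot s_i=0$.

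## 2 Computing the Bounds for Guaranteed Outliers Is NP-Hard

In this section, as in the reduction of [4], endpoints are exact real numbers, and a reduction may use the constant $k_0$, arithmetic operations, comparisons, and square roots. Section 3 treats ordinary binary computation.

**Theorem 2.1.** *For every fixed real $k_0>1$, computing $\overline U$ from the intervals $\mathbf x_1,\ldots,\mathbf x_n$ is NP-hard, and so is computing $\underline L$.*

(All proofs are collected in Section 5.)

*Comment.* The proof tests the same value $1+k_0^2$ in every instance. This value is a guaranteed outlier exactly when the partition problem has no solution.

## 3 What If the Data Must Be Rational?

Now let all endpoints be rational numbers written in binary. By *approximating* a bound, we mean computing it with error at most $2^{-p}$, where the accuracy $2^{-p}$ is written in binary as part of the input.

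**Theorem 3.1.** *For every fixed real $k_0>1$, approximating $\overline U$ for intervals with rational endpoints is NP-hard under polynomial-time Turing reductions. The same holds for $\underline L$.*

If $k_0^2$ is rational, as it is for the usual choices of $k_0$, a different box makes rounding unnecessary.

**Theorem 3.2.** *Fix $k_0>0$ such that $k_0^2$ is rational. For intervals with rational endpoints and a rational number $x$, under polynomial-time many-one reductions:*

- *deciding whether $\overline U\ge x$ is NP-complete, and so is deciding whether $\underline L\le x$;*
- *deciding whether $x$ is a guaranteed outlier is coNP-complete.*

*Comments.*

- Theorem 3.1 does not require $k_0$ to be computable.
- NP-completeness of the decision problems is stated in a comment in [4, Section 3]. The proof of Theorem 3.2 supplies an explicit reduction with rational data.

## 4 Conclusions

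For every fixed $k_0>1$, the NP-hardness of computing $\overline U$ and $\underline L$ follows from writing the outlier test as a quadratic inequality and completing the square. The resulting formula also measures the gap between solvable and unsolvable instances. For this reason, the argument carries over to rational data and finite precision.

## 5 Proofs

Changing the signs of all $x_i$ turns $U$ into $-L$. So each claim about $\underline L$ follows from the corresponding claim about $\overline U$.

**Proof of Theorem 2.1.** Let $K\stackrel{\text{def}}{=}1+k_0^2$. For every sample,

$$(K-U)\cdot(K-L)=(K-E)^2-k_0^2\cdot(M-E^2)=K\cdot(E-1)^2+k_0^2\cdot(K-M).\tag{1}$$

Given an instance $s_1,\ldots,s_m$ of Partition, put $n=2m$. Multiply all $s_i$ by a common positive factor so that $\sum s_i^2=n\cdot(k_0^2-1)$; this does not change the answer. Take the $m$ intervals $[-s_i,s_i]$ and $m$ copies of $[2,2]$. On this box,

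$$E-1=\frac1n\sum_{i=1}^m x_i,\qquad K-M=\frac1n\sum_{i=1}^m(s_i^2-x_i^2)\ge0.\tag{2}$$

The factor $K-L$ is positive, since $L\le E\le\sqrt M\le\sqrt K<K$. Hence (1) and (2) show that $U\le K$, with equality exactly when $\sum_{i=1}^m x_i=0$ and $x_i=\pm s_i$ for all $i\le m$. Thus $\overline U=K$ if and only if the instance has a solution. ∎

**Proof of Theorem 3.1.** We use the same box with a rounded scale factor. For the original integers $s_i$, let $n=2m$ and $q=n\cdot\sum s_i^2\ge2$. Choose a rational $\lambda$ with

$$\sqrt{\frac{k_0^2-1}{q}}\le\lambda\le\sqrt{\frac{k_0^2-1}{q-1}}.\tag{3}$$

Take the intervals $[-n\lambda s_i,\,n\lambda s_i]$ and $m$ copies of $[2,2]$.

Since $\sigma$ is the Euclidean norm of a linear function of the sample, $U$ is convex. Its maximum is therefore attained at a vertex. At the vertex with signs $\eta_i$, we have $E=1+\lambda T$ and $M=2+q\lambda^2$, where $T=\sum\eta_i\cdot s_i$ is an integer.

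By (3), $0\le M-K\le\lambda^2<k_0^2$. So $M<K^2$, both $|E|$ and $\sigma$ are less than $K$, and $0<K-L<(2+k_0)\cdot K$. Identity (1) becomes

$$(K-U)\cdot(K-L)=K\lambda^2T^2-k_0^2\cdot(M-K).$$

The right-hand side is at most $0$ if $T=0$. It is at least $\lambda^2\ge(k_0^2-1)/q$ if $T\ne0$. Fix a positive rational constant $\gamma\le(k_0^2-1)/((2+k_0)\cdot K)$. Then:

- if the instance has a solution, $K-\overline U\le0$;
- if it has none, $K-\overline U\ge\gamma/q$.

Approximating $K-\overline U$ to within $\gamma/(3q)$ therefore solves the instance.

It remains to count digits. The range (3) has length at least $\frac12\sqrt{k_0^2-1}\cdot q^{-3/2}$. As $k_0$ is fixed, $O(\log q)$ digits of $k_0$ suffice to find, in polynomial time, a suitable $\lambda$ with $O(\log q)$ digits. The final comparison likewise needs $O(\log q)$ digits of $k_0$ and of $\overline U$. The subroutine for $\overline U$ itself supplies the digits of $k_0$, because $\overline U=k_0$ for the two intervals $[-1,-1]$ and $[1,1]$. ∎

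**Proof of Theorem 3.2.** Write $k_0^2=u/v$ with positive integers $u$ and $v$. Given an instance of Partition, put

$$Q=\sum_{i=1}^m s_i^2,\qquad r=v\cdot(m+1),\qquad n=(u+v)\cdot(m+1)=K\cdot r,\qquad c=\frac{2n}{rQ+r+1}.$$

Take the $m$ intervals $[-cs_i,cs_i]$ and the following one-point intervals:

- one point $c$;
- $r$ points $(n-c)/r$;
- $(u-1)\cdot(m+1)$ points $0$.

This makes $n$ intervals in all. The fixed points add up to $n$. At every vertex, the sum of squares is

$$c^2\cdot(Q+1)+\frac{(n-c)^2}{r}=\frac{n^2}{r}+\frac cr\cdot\bigl(c\cdot(rQ+r+1)-2n\bigr)=n\cdot K.$$

So (2) holds with $cs_i$ in place of $s_i$. As in the proof of Theorem 2.1, we get $L<K$ on the whole box, and $\overline U\ge K$ if and only if the instance has a solution. In particular, $K$ is a guaranteed outlier if and only if the instance has no solution. All these numbers are rational and computable in polynomial time, which proves the hardness claims.

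For membership in NP, convexity shows that $\overline U\ge x$ exactly when $U\ge x$ at some vertex. At a given vertex, this means that $E\ge x$ or $(x-E)^2\le k_0^2\cdot V$, which can be checked in rational arithmetic. The condition $\underline L\le x$ is certified by a vertex in the same way. Finally, $x$ fails to be a guaranteed outlier exactly when both certificates exist, so the outlier problem is in coNP. ∎
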